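# Sparsification bounds for the Lovász semidefinite program and strict vector coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite relaxation for graph coloring and the Lovász Shannon-capacity problem can both be written as semidefinite packing problems [9]. When its value is bounded, the first is nearly preserved by a subgraph with linearly many edges. We ask whether the same holds for the second, that is, for the strict vector chromatic number $\bar\vartheta$. It does not. For every $\epsilon>0$ there are $n$-vertex graphs with $\bar\vartheta\ge 9-\epsilon$ in which every subgraph with at most $n^{5/3}/\mathrm{polylog}(n)$ edges has $\bar\vartheta\le 3$. A root of the value can always be kept: every $\Delta$-degenerate graph with $\bar\vartheta=K$ has an $O_\epsilon((K\Delta)^{1/j})$-degenerate subgraph with $\bar\vartheta\ge(1-\epsilon)K^{1/j}$. We also find the exact asymptotic trade-off for fixed $k>2$ and $j\ge2$. If $\Delta^{1/j}\ll d\ll\Delta^{1/(j-1)}$, the largest value of a $\Delta$-degenerate graph whose $d$-degenerate subgraphs all have value at most $k$ tends to a constant $\Lambda_j(k)$. This constant is $k^j$ when $k\ge j+1$.

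## 1 Introduction

Lovász [12] bounded the Shannon capacity of a graph by a semidefinite program (SDP). Karger, Motwani and Sudan [10] later based a coloring algorithm on a closely related SDP. Iyengar, Phillips and Stein [9] placed both programs, together with the MAXCUT relaxation, in a single class of SDPs with packing constraints. Their algorithm is fastest on sparse graphs, and they trace the high cost of interior point methods for coloring to its having one constraint per edge. It is therefore natural to ask how many of the edges are needed.

For a graph $G=(V,E)$ on $n$ vertices, let

$$\begin{array}{rll}\bar\vartheta(G)=\max & \mathbf J\bullet\mathbf Y,\\ \text{s.t.} & y_{uv}=0, & u\ne v,\ uv\notin E,\\ & \mathbf{Tr}(\mathbf Y)=1,\ \mathbf Y\succeq\mathbf 0,\end{array}\tag{1}$$

where $\mathbf J$ is the all-ones matrix. This is the Shannon-capacity SDP of the complement of $G$, and its value is the strict vector chromatic number of $G$ [10]. Requiring also that $\mathbf Y$ be entrywise nonnegative gives the vector chromatic number $\chi_v(G)$ [10, 16]. The coloring SDP of [9] has value $1/(\chi_v(G)-1)$. In both programs, passing to a subgraph means asking for a sparse $\mathbf Y$, or equivalently discarding edge constraints from the vector coloring problem.

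For $\chi_v$ this costs little. De Carli Silva, Harvey and Sato [6] showed that $O(n/\epsilon^2)$ edges preserve the value of the coloring SDP to within $O(\epsilon)$. Their argument needs the edge weights to be nonnegative. In this paper we ask what a sparse subgraph retains of $\bar\vartheta$, where the weights have signs. Our results are the following.

(a) Near-linear sparsification is impossible. For fixed $k\ge3$ and $\epsilon>0$, there are graphs with $\bar\vartheta\ge k^2-\epsilon$ in which every subgraph with at most $n^{5/3}/(\log n)^{O(1)}$ edges has $\bar\vartheta\le k$ (Theorem 4).

(b) For every integer $j\ge1$, a $\Delta$-degenerate graph of value $K$ has an $O(\epsilon^{-2-2/j}(K\Delta)^{1/j})$-degenerate subgraph of value at least $(1-\epsilon)K^{1/j}$ (Theorem 1). In particular, for bounded $K$ and fixed $\epsilon$, $O(n^{3/2})$ edges retain $(1-\epsilon)\sqrt K$. By (a), for $K\ge9$ this guarantee cannot be improved until the number of edges is nearly $n^{5/3}$.

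(c) When sparsity is measured by degeneracy, we determine the trade-off for every fixed $k>2$. Suppose all $d$-degenerate subgraphs of a $\Delta$-degenerate graph have value at most $k$. For $j\ge 2$ and $\Delta^{1/j}\ll d\ll\Delta^{1/(j-1)}$, the largest possible value of the graph tends to the optimum $\Lambda_j(k)$ of an extremal problem for polynomials (Theorems 2 and 3). We show that $\Lambda_j(k)=k^j$ for $k\ge j+1$.

(d) The method of [9] starts from a bound on the $\mathcal L_1$-norm of the multipliers, called the width. For bounded $\chi_v$, the edge multipliers of the coloring SDP have bounded norm. For bounded $\bar\vartheta$, we show that the worst-case norm in (1) is $\Theta(\sqrt\Delta)$ (Lemma 1 and Corollary 2).

The result of [6] extends the spectral sparsifiers of Batson, Spielman and Srivastava [5]. Elbassioni and Makino [7] compute sparse dual solutions for packing and covering SDPs, again with nonnegative weights. The parameters $\chi_v$ and $\bar\vartheta$ are known to differ [16]; see Balla [4] for recent work on both. A gap between them does not show that $\bar\vartheta$ needs many edges, and we know of no earlier work on that question.

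Several of our tools are borrowed. We select edges with a theorem of Kyng, Luh and Song [11], which builds on Marcus, Spielman and Srivastava [13]. We reduce small entries by taking entrywise powers, as in Alon [1]. Our examples are finite samples of distance graphs on a sphere. Such samples were used for vector coloring by Feige, Langberg and Schechtman [8], and the Lovász number of the infinite graphs was studied by Bachoc, Nebe, de Oliveira Filho and Vallentin [3]. The additional idea here is that signed weights on a thin band of distances act as a differential operator. The degree of the graph limits the order of the derivatives that such weights can take, and this produces the thresholds in (c).

Our results are existence statements, and we make no claims about running time. We also leave open whether $n^{5/3}$ in (a) can be raised to $n^2$.

Section 2 fixes notation. Section 3 bounds the width, and Section 4 constructs the sparse subgraphs. Section 5 states the exact trade-off and proves its upper bound. Section 6 contains the lower bounds. Three technical lemmas are proved in Appendices A and B.

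## 2 Notation and definitions

Vectors and matrices are set in boldface, $\mathbf A\bullet\mathbf B=\mathbf{Tr}(\mathbf{AB})$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathcal Y(G)$ for the feasible set of (1), and put $\|\mathbf Y\|_{\rm off}=\sum_{u\ne v}|y_{uv}|$. For a polynomial $p$, the matrix $p[\mathbf Z]$ has entries $p(z_{uv})$. If $p$ has nonnegative coefficients and $\mathbf Z\succeq\mathbf 0$, the Schur product theorem gives

$$p[\mathbf Z]\succeq p(0)\,\mathbf J.\tag{2}$$

A graph is *$d$-degenerate* if each of its subgraphs has a vertex of degree at most $d$. Equivalently, it has an acyclic orientation with all out-degrees at most $d$. Such a graph has at most $dn$ edges and satisfies $1\le\bar\vartheta\le\chi\le d+1$.

For $\eta\ge0$ we allow an error of $\eta$ on each edge of a strict vector coloring:

$$\begin{aligned}\bar\vartheta_\eta(G)&=\min\{t:\ \mathbf X\succeq\mathbf J,\ x_{uu}\le t\ (u\in V),\ |x_{uv}|\le\eta\ (uv\in E)\}\\&=\max\{\mathbf J\bullet\mathbf Y-\eta\|\mathbf Y\|_{\rm off}:\ \mathbf Y\in\mathcal Y(G)\}.\end{aligned}\tag{3}$$

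To see the equality, let $\mathbf S$ range over symmetric matrices with zero diagonal and $|s_{uv}|\le\eta$ on $E$. The first line is $\min_{\mathbf S}\lambda_{\max}(\mathbf J-\mathbf S)$. The second is the maximum of $\inf_{\mathbf S}(\mathbf J-\mathbf S)\bullet\mathbf Y$ over all $\mathbf Y\succeq\mathbf 0$ of trace one. These agree by the minimax theorem. Note that $\bar\vartheta_0=\bar\vartheta$, and that $\bar\vartheta_\eta$ cannot increase when edges are deleted.

## 3 The width of the Lovász SDP

We first show that errors much smaller than $1/\sqrt\Delta$ are harmless in a $\Delta$-degenerate graph.

**Lemma 1** *Let $G$ be $\Delta$-degenerate and let $K=\bar\vartheta(G)$. Every $\mathbf Y\in\mathcal Y(G)$ satisfies $\|\mathbf Y\|_{\rm off}\le2\sqrt{K\Delta}$. Consequently, for all $\eta\ge0$,*

$$\sqrt{\bar\vartheta(G)}\le\sqrt{\bar\vartheta_\eta(G)}+2\eta\sqrt\Delta.\tag{4}$$

**Proof:** Discard the zero rows and columns of $\mathbf Y$, and let $b_{uv}=y_{uv}/\sqrt{y_{uu}y_{vv}}$. For a unit vector $\mathbf z$, the matrix $\mathbf{diag}(\mathbf z)\,\mathbf B\,\mathbf{diag}(\mathbf z)$ is feasible for (1) and has value $\mathbf z^T\mathbf B\mathbf z$. Hence $\mathbf 0\preceq\mathbf B\preceq K\mathbf I$, and $\sum_ub_{uv}^2=(\mathbf B^2)_{vv}\le K$. Orient $G$ with out-degrees at most $\Delta$. By the Cauchy–Schwarz inequality,

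$$\sum_{u\to v}|y_{uv}|\le\Big(\sum_{u\to v}y_{uu}\Big)^{1/2}\Big(\sum_{u\to v}b_{uv}^2\,y_{vv}\Big)^{1/2}\le\sqrt{\Delta K}.$$

This is the first claim. Substituting an optimal $\mathbf Y$ for (1) into (3) gives $K\le\bar\vartheta_\eta(G)+2\eta\sqrt{K\Delta}$. Divide by $\sqrt K$ and use $\bar\vartheta_\eta(G)\le K$ to obtain (4). ■

## 4 Constructing sparse subgraphs

We use the following theorem of Kyng, Luh and Song [11]. Let $\xi_e$ be finitely many independent real random variables with finite supports, let $\mathbf w_e$ be vectors, and put $\sigma^2=\|\sum_e\mathrm{Var}(\xi_e)(\mathbf w_e\mathbf w_e^T)^2\|$. Then some outcome of the $\xi_e$ satisfies

$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)\,\mathbf w_e\mathbf w_e^T\Big\|\le4\sigma.\tag{5}$$

**Lemma 2** *Let $\mathbf B$ be symmetric with zero diagonal, and let $\mathbf D=\mathbf{diag}(\mathbf a)$ with all $a_u>0$. Suppose that $R\ge1$ and $\sum_v|b_{uv}|\le Ra_u$ for all $u$. For $0<\delta\le1$ there is a symmetric $\mathbf B'$ such that*

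*(i) each $b'_{uv}$ is a nonnegative multiple of $b_{uv}$;*

*(ii) $-\delta\mathbf D\preceq\mathbf B'-\mathbf B\preceq\delta\mathbf D$;*

*(iii) the graph of nonzero entries of $\mathbf B'$ is $640R^2/\delta^2$-degenerate.*

*If $\mathbf D=\mathbf I$, this graph has maximum degree at most $1280R^2/\delta^2$.*

**Proof:** Order the vertices by nondecreasing $a_u$, and orient each pair with $b_{uv}\neq0$ from its earlier to its later vertex. Put $c=\delta^2/(256R)$. For an arc $e=(u,v)$, let $\pi_e=|b_{uv}|/(ca_u)$. Arcs with $\pi_e\ge1$ keep their weight, and at most $R/c$ of them leave any vertex. For each other arc, let $\xi_e$ be Bernoulli with mean $\pi_e$, put $b'_{uv}=b'_{vu}=\xi_eb_{uv}/\pi_e$, and define

$$\mathbf w_e=\sqrt c\,\Big(\mathbf e_u,\ \mathrm{sign}(b_{uv})\sqrt{a_u/a_v}\;\mathbf e_v\Big)\in\mathbf R^n\oplus\mathbf R^n,$$

where $\mathbf e_u$ is a coordinate vector.

We have $\|\mathbf w_e\|^2\le2c$, and every diagonal entry of $\sum_e\pi_e\mathbf w_e\mathbf w_e^T$ is at most $R$. Each $\mathbf w_e$ has only two nonzero coordinates, so this sum has norm at most $2R$. Thus $\sigma^2\le4cR$ and $4\sigma\le\delta/2$. Fix an outcome satisfying (5).

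The upper right block of the matrix in (5) has entry $(b'_{uv}-b_{uv})/\sqrt{a_ua_v}$ at each arc $(u,v)$, and is zero elsewhere. Adding its transpose gives $\|\mathbf D^{-1/2}(\mathbf B'-\mathbf B)\mathbf D^{-1/2}\|\le\delta$, which is (ii). The diagonal of the upper left block shows that at most $(R+\delta/2)/c$ selected arcs leave any vertex. So all out-degrees are at most $2.5R/c=640R^2/\delta^2$. If $\mathbf D=\mathbf I$, the same count with the lower right block bounds the in-degrees. ■

The next lemma is a converse to Lemma 1. An obstruction that survives errors of size $\eta$ is already present in a subgraph of degeneracy about $\eta^{-2}$.

**Lemma 3** *Let $k\ge1$ and $0<\eta,\delta\le1$. If $\bar\vartheta_\eta(G)>k$, then $G$ has a $640k^2/(\eta\delta)^2$-degenerate subgraph $H$ with $\bar\vartheta(H)\ge k/(1+2\delta)$.*

**Proof:** By (3), some $\mathbf Y_0\in\mathcal Y(G)$ has $s:=\mathbf J\bullet\mathbf Y_0>k+\eta\|\mathbf Y_0\|_{\rm off}$. Put $\lambda=(k-1)/(s-1)$ and $\mathbf Y=\lambda\mathbf Y_0+(1-\lambda)\mathbf I/n$. Then $\mathbf Y\in\mathcal Y(G)$ has positive diagonal, $\mathbf J\bullet\mathbf Y=k$, and $\eta\|\mathbf Y\|_{\rm off}\le k-1$.

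Apply Lemma 2 to the off-diagonal part $\mathbf B$ of $\mathbf Y$, with $R=k/\eta$ and $a_u=y_{uu}+R^{-1}\sum_v|b_{uv}|$. Note that $\mathbf{Tr}(\mathbf D)\le2$. The matrix

$$\mathbf Y'=\mathbf Y+(\mathbf B'-\mathbf B)+\delta\mathbf D$$

satisfies $\mathbf Y'\succeq\mathbf Y\succeq\mathbf 0$. Hence $\mathbf J\bullet\mathbf Y'\ge k$, while $\mathbf{Tr}(\mathbf Y')\le1+2\delta$. Let $H$ be the graph of $\mathbf B'$. Then $\mathbf Y'/\mathbf{Tr}(\mathbf Y')\in\mathcal Y(H)$, and the claim follows. ■

For the coloring SDP an optimal $\mathbf Y$ is nonnegative, so $\|\mathbf Y\|_{\rm off}=\chi_v-1$. After zero rows are discarded, the second paragraph of the proof applies with $R=\chi_v$, and it preserves signs. It gives an $O(\chi_v^2/\delta^2)$-degenerate subgraph with vector chromatic number at least $\chi_v/(1+2\delta)$. This is the theorem of [6] with degeneracy in place of the number of edges. For $\bar\vartheta$ we obtain the following instead.

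**Theorem 1** *Let $G$ be $\Delta$-degenerate with $\Delta\ge1$, and let $K=\bar\vartheta(G)$. For every integer $j\ge1$ and every $0<\epsilon<1$, $G$ has an $O\big(\epsilon^{-2-2/j}(K\Delta)^{1/j}\big)$-degenerate subgraph $H$ with*

$$\bar\vartheta(H)\ge(1-\epsilon)K^{1/j}.$$

*The implied constant is absolute.*

**Proof:** Put $k=(1-\epsilon/2)K^{1/j}$. If $k\le1$, a subgraph with no edges suffices. Otherwise define $\eta$ by $\eta^j=\frac\epsilon9\sqrt{K/\Delta}$. Since $K\le2\Delta$, we have $\eta\le1$.

Suppose that $\bar\vartheta_\eta(G)\le k$, and let $\mathbf X$ attain the minimum in (3). Apply (2) with $p(t)=(1+t)^j$ and $\mathbf Z=\mathbf X-\mathbf J$. It shows that the entrywise $j$-th power of $\mathbf X$ is $\succeq\mathbf J$. Therefore $\bar\vartheta_{\eta^j}(G)\le k^j\le(1-\epsilon/2)K$. Now (4) gives

$$\sqrt K\le\Big(1-\frac\epsilon4+\frac{2\epsilon}9\Big)\sqrt K<\sqrt K,$$

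a contradiction. Hence $\bar\vartheta_\eta(G)>k$. Lemma 3 with $\delta=\epsilon/4$ gives a subgraph of value at least $k/(1+\epsilon/2)\ge(1-\epsilon)K^{1/j}$. Its degeneracy is $O(k^2/(\eta\epsilon)^2)=O(\epsilon^{-2-2/j}(K\Delta)^{1/j})$. ■

## 5 The trade-off between degeneracy and value

Fix $k>2$ and an integer $j\ge2$, and put $\zeta=1/(k-1)<1$. Call a polynomial $p$ *admissible* if it has nonnegative coefficients, $p(0)=1$, and it vanishes to order at least $j$ at $-\zeta$. Define

$$\Lambda_j(k)=\inf\{p(1):\ p\text{ admissible}\}.$$

The polynomial $(1+t/\zeta)^j$ shows that $\Lambda_j(k)\le k^j$. The following dual description is proved in Appendix A.

**Lemma 4** *We have*

$$\Lambda_j(k)=1+\sup\{q(0):\ \deg q<j,\ \ (-\zeta)^iq(i)\ge-1\text{ for all integers }i\ge1\}.\tag{6}$$

*If $k\ge j+1$, then $\Lambda_j(k)=k^j$.*

For example, when $k=3$ and $j=2$, the optimal pair is $p(t)=(1+2t)^2$ and $q(i)=8-6i$.

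**Theorem 2** *Fix $k>2$, $j\ge2$ and $\epsilon>0$. There is a constant $C$ such that the following holds for all $\Delta\ge1$. If $G$ is $\Delta$-degenerate and all its $C\Delta^{1/j}$-degenerate subgraphs have $\bar\vartheta\le k$, then $\bar\vartheta(G)\le\Lambda_j(k)+\epsilon$.*

**Proof:** Choose an admissible $p$ with $p(1)<\Lambda_j(k)+\epsilon/2$. Choose $\delta\in(0,1]$ so small that $k'=(1+3\delta)k$ satisfies $p(\zeta(k'-1))<\Lambda_j(k)+\epsilon/2$. Let $d=C\Delta^{1/j}$ and $\eta=\sqrt{640}\,k'/(\delta\sqrt d)$. For large $C$ we have $\eta\le1$.

Since $k'/(1+2\delta)>k$, Lemma 3 implies that $\bar\vartheta_\eta(G)\le k'$. So there is a matrix $\mathbf Z\succeq\mathbf 0$ with $z_{uu}\le k'-1$ for all $u$ and $|z_{uv}+1|\le\eta$ on the edges. By (2), $p[\zeta\mathbf Z]\succeq\mathbf J$. Its diagonal entries are at most $\Lambda_j(k)+\epsilon/2$. Its entries on edges have absolute value at most $C_p\eta^j$, with $C_p$ depending only on $p$ and $k$. By (4),

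$$\sqrt{\bar\vartheta(G)}\le\sqrt{\Lambda_j(k)+\epsilon/2}+2C_p\eta^j\sqrt\Delta.$$

The last term is $O(C^{-j/2})$, uniformly in $\Delta$. Take $C$ large. ■

The next theorem, proved in Section 6, shows that this bound remains optimal all the way up to the next threshold.

**Theorem 3** *Fix $k>2$, $j\ge2$ and $\epsilon>0$. There is a constant $c>0$ such that for all large $\Delta$ there is a graph $G$ with the following properties.*

*(i) $G$ has maximum degree at most $\Delta$ and $O(\Delta^{1+1/(2j-2)}\log^2\Delta)$ vertices.*

*(ii) $\bar\vartheta(G)\ge\Lambda_j(k)-\epsilon$.*

*(iii) Every $c\Delta^{1/(j-1)}$-degenerate subgraph of $G$ has $\bar\vartheta\le k$.*

**Corollary 1** *Fix $k>2$ and $j\ge2$. Let $F(d,\Delta)$ be the supremum of $\bar\vartheta(G)$ over the $\Delta$-degenerate graphs whose $d$-degenerate subgraphs all have $\bar\vartheta\le k$. If $d/\Delta^{1/j}\to\infty$ and $d/\Delta^{1/(j-1)}\to0$, then $F(d,\Delta)\to\Lambda_j(k)$. For $k\ge j+1$ the limit is $k^j$.*

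## 6 Graphs with no good sparse subgraph

We sample points from a sphere of large fixed dimension, and join two points when their inner product lies in a short interval near $-\zeta$. The points themselves form an almost strict vector coloring, which Lemma 1 repairs on every sparse subgraph. To bound the whole graph from below, we turn the polynomial $q$ in (6) into signed edge weights.

We need some standard facts about spherical harmonics [2, Chapter 2]. Give the sphere $S^{r-1}\subset\mathbf R^r$ its uniform probability measure. The inner product of a fixed point with a random point has density $\nu(t)\propto(1-t^2)^{(r-3)/2}$. Let $P_i$ be the Gegenbauer polynomial of degree $i$ for this sphere, normalized by $P_i(1)=1$, so that $|P_i|\le1$ on $[-1,1]$. Let $N_i$ be the dimension of the space of harmonics of degree $i$.

The orthogonal projection onto that space has kernel $N_iP_i(\mathbf z^T\mathbf z')$, and $\sum_{i\le\ell}N_i=O(\ell^{r-1})$. By the Funk–Hecke formula, a bounded kernel $f(\mathbf z^T\mathbf z')$ acts on that space as multiplication by $\int fP_i\,\nu\,dt$.

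The following two lemmas are proved in Appendix B.

**Lemma 5** *Fix $j\ge1$ and $0<\rho<1$. There is a constant $C$ such that $|P_i^{(a)}(t)|\le C/i$ for all $r\ge2j+5$, $i\ge1$, $0\le a\le j$ and $|t|\le\rho$. For fixed $i$, the coefficients of $P_i$ tend to those of $t^i$ as $r\to\infty$.*

Given independent uniform points $\mathbf z_1,\dots,\mathbf z_n$ and a symmetric kernel $U$, let $\mathbf M(U)$ be the matrix with zero diagonal and off-diagonal entries $U(\mathbf z_u,\mathbf z_v)/n$.

**Lemma 6** *Suppose that $|U|\le b$, that $\int U(\mathbf z,\mathbf z')^2\,d\mathbf z'\le s$ for every $\mathbf z$, and that the integral operator with kernel $U$ has norm at most $\kappa$. Then for $n\ge2$, with an absolute implied constant,*

$$\mathbb E\|\mathbf M(U)\|=O\Big(\kappa+\sqrt{\frac{s\log n}{n}}+\frac{b\log n}{n}\Big).$$

**Proof of Theorem 3:** Implied constants in this proof depend only on $k$, $j$ and $\epsilon$.

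*Step 1: a differential operator.* Choose $q$ feasible in (6) with $q(0)\ge0$ and $1+q(0)\ge\Lambda_j(k)-\epsilon/2$. Choose $\gamma\in(0,1]$ so small that

$$1+\frac{q(0)-3\gamma}{1+6\gamma}\ge\Lambda_j(k)-\epsilon.\tag{7}$$

The sequence $q(i)\tau^i$ decays geometrically, uniformly for $\tau$ near $-\zeta$. We can therefore fix $\tau\in(-1,-\zeta)$ such that $q(i)\tau^i\ge-1-\gamma$ for all $i\ge1$. Define

$$L(f)=\Big(q\big(t\tfrac{d}{dt}\big)f\Big)(\tau)=\sum_{a<j}\beta_af^{(a)}(\tau).$$

Then $L(t^i)=q(i)\tau^i$ and $\beta_0=q(0)$.

Apply Lemma 5 with $\rho=(1+|\tau|)/2$. It gives $L(P_i)=O(1/i)$ uniformly in $r$, and $L(P_i)\to q(i)\tau^i$ for each fixed $i$. So we can fix $r\ge2j+5$ such that $L(P_i)\ge-1-2\gamma$ for all $i\ge1$.

*Step 2: a kernel.* For $a<j$, let $\phi_a$ be the polynomial of degree less than $j$ such that $\int_{-1}^1\phi_a(x)x^{a'}dx$ equals $a!$ for $a'=a$ and vanishes for the other $a'<j$. For small $h>0$, put $I_h=[\tau-h,\tau+h]$ and

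$$w(t)=\sum_{a<j}\beta_ah^{-a-1}\phi_a\Big(\frac{t-\tau}h\Big)\quad(t\in I_h),\qquad w(t)=0\quad(t\notin I_h).$$

By Taylor's theorem, $\int wf\,dt=L(f)+O(h\max_{I_h}|f^{(j)}|)$.

Let $W(\mathbf z,\mathbf z')=(w/\nu)(\mathbf z^T\mathbf z')$. Its eigenvalues are $\mu_i=\int wP_i\,dt$. By Lemma 5, for small $h$,

$$\mu_0=q(0),\qquad\mu_i\ge-1-3\gamma\quad\text{and}\quad|\mu_i|=O(1/i)\quad(i\ge1).\tag{8}$$

Moreover $|W|=O(h^{-j})$, and $W(\mathbf z,\cdot)$ is supported on a set of measure $O(h)$. Hence $\int W(\mathbf z,\mathbf z')^2d\mathbf z'=O(h^{1-2j})$.

*Step 3: sampling.* Let $n=\lceil h^{1-2j}\log^2(1/h)\rceil$. Let $G_h$ be the graph on $n$ random points in which $uv$ is an edge when $\mathbf z_u^T\mathbf z_v\in I_h$. The matrix $\mathbf M=\mathbf M(W)$ is supported on the edges of $G_h$. Write $W=W_{\le\ell}+W_{>\ell}$, where

$$W_{\le\ell}(\mathbf z,\mathbf z')=\sum_{i\le\ell}\mu_iN_iP_i(\mathbf z^T\mathbf z').$$

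For fixed $\ell$ the kernel $W_{\le\ell}$ is bounded as $h\to0$, and $W_{>\ell}(\mathbf z,\cdot)$ is an orthogonal projection of $W(\mathbf z,\cdot)$. So Lemma 6 applies to $W_{>\ell}$ with $\kappa=O(1/\ell)$, $s=O(h^{1-2j})$ and $b=O(h^{-j})$. Its last two terms tend to zero with $h$. By Markov's inequality, we can fix $\ell$ such that, for small $h$, $\|\mathbf M(W_{>\ell})\|\le\gamma$ with probability at least $0.9$.

Take an orthonormal basis of the harmonics of degree at most $\ell$, beginning with the constant function. Let the rows of $\boldsymbol\Phi$ list its values at the sample points. Up to a diagonal matrix of norm $O(1/n)$, the matrix $\mathbf M(W_{\le\ell})$ equals $\frac1n\boldsymbol\Phi\,\mathbf{diag}(\boldsymbol\mu)\boldsymbol\Phi^T$, where $\mu_i$ is repeated $N_i$ times. By the law of large numbers, $\frac1n\boldsymbol\Phi^T\boldsymbol\Phi\to\mathbf I$ and $\frac1n\boldsymbol\Phi^T\mathbf 1\to\mathbf e_1$ in probability.

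By Chernoff's bound, all degrees of $G_h$ are $O(hn)$ with probability tending to one. Combining these facts with (8), for small $h$ we have, with probability at least $0.8$,

$$\mathbf M\succeq-(1+5\gamma)\mathbf I,\qquad\tfrac1n\mathbf 1^T\mathbf M\mathbf 1\ge q(0)-2\gamma,\qquad\max_u\sum_v|m_{uv}|=O(h^{1-j}).\tag{9}$$

*Step 4: the value of the graph.* Fix a sample satisfying (9). Apply Lemma 2 to $\mathbf M$ with $\mathbf D=\mathbf I$ and $\delta=\gamma$. We obtain a matrix $\mathbf M'$ with $\|\mathbf M'-\mathbf M\|\le\gamma$, supported on a subgraph $G\subseteq G_h$ of maximum degree at most $C_1h^{-2(j-1)}$, for a constant $C_1$. Then

$$\frac1n\Big(\mathbf I+\frac{\mathbf M'}{1+6\gamma}\Big)\in\mathcal Y(G),$$

and by (7) its value is at least $\Lambda_j(k)-\epsilon$. Choosing $h$ so that $C_1h^{-2(j-1)}=\Delta$ gives (i) and (ii).

*Step 5: the value of its subgraphs.* Let $x_{uv}=1+\mathbf z_u^T\mathbf z_v/|\tau|$. Then $\mathbf X\succeq\mathbf J$, its diagonal entries equal $k_1=1+1/|\tau|<k$, and $|x_{uv}|\le h/|\tau|$ on the edges of $G_h$. Thus

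$$\bar\vartheta_{h/|\tau|}(H)\le k_1\quad\text{for every }H\subseteq G_h.\tag{10}$$

If $H$ is $d$-degenerate, (4) gives $\sqrt{\bar\vartheta(H)}\le\sqrt{k_1}+2h\sqrt d/|\tau|$. So there is a constant $c_0>0$ such that

$$\bar\vartheta(H)\le k\quad\text{for every }c_0h^{-2}\text{-degenerate }H\subseteq G_h.\tag{11}$$

Since $h^{-2}=(\Delta/C_1)^{1/(j-1)}$, this proves (iii). ■

A subgraph with few edges may still have a dense part. For $j=2$ we can rule this out and count edges directly.

**Theorem 4** *Fix $k\ge3$ and $\epsilon>0$. There is a constant $C$ such that for all large $n$ there is an $n$-vertex graph with $\bar\vartheta\ge k^2-\epsilon$ in which every subgraph with at most $n^{5/3}/(\log n)^C$ edges has $\bar\vartheta\le k$.*

**Proof:** Take $j=2$ above, and choose $h$ so that $n=h^{-3}\log^2(1/h)$. When (9) holds, Step 4 and Lemma 4 give $\bar\vartheta(G_h)\ge k^2-\epsilon$.

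Let $U$ be the kernel equal to $1/(2h\,\nu(\mathbf z^T\mathbf z'))$ when $\mathbf z^T\mathbf z'\in I_h$, and zero otherwise. Its eigenvalues are the averages of the $P_i$ over $I_h$. They are at most $1$ in absolute value, and are $O(1/i)$ by Lemma 5. Split $U$ as in Step 3, now with $\ell=\lceil\log^3n\rceil$. Then $|U_{\le\ell}|=O((\log n)^{3r-3})$.

Lemma 6 applies to $U_{>\ell}$ with $\kappa=O(1/\ell)$ and $b,s=O(1/h)$. Since $hn\ge h^{-2}$, we get $\|\mathbf M(U_{>\ell})\|=O(1/\log^3n)$ with probability at least $0.9$. Fix a sample for which this bound and (9) both hold. For every vertex set $S$,

$$\mathbf 1_S^T\mathbf M(U)\mathbf 1_S=O\Big((\log n)^{3r-3}\,\frac{|S|^2}n+\frac{|S|}{\log^3n}\Big).\tag{12}$$

Suppose $H\subseteq G_h$ has $\bar\vartheta(H)>k$. By (11), $H$ contains a subgraph of minimum degree greater than $c_0h^{-2}$. Let $S$ be its vertex set. The matrix $\mathbf M(U)$ is nonnegative, and its entries on edges are $\Omega(1/(hn))$. So the left side of (12) is

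$$\Omega\big(|S|/(h^3n)\big)=\Omega\big(|S|/\log^2n\big).$$

For large $n$ this forces $|S|=\Omega(n/(\log n)^{3r-1})$. Hence $H$ has at least $c_0h^{-2}|S|/2$ edges, which exceeds $n^{5/3}/(\log n)^C$ for a suitable $C$. ■

The same construction shows that Lemma 1 has the right order in $\Delta$.

**Corollary 2** *For all large $\Delta$ there is a graph $G$ of maximum degree at most $\Delta$, with $8\le\bar\vartheta(G)\le10$, in which every $\mathbf Y\in\mathcal Y(G)$ of value at least $4$ has $\|\mathbf Y\|_{\rm off}=\Omega(\sqrt\Delta)$.*

**Proof:** Take the graph of Theorem 3 with $k=3$, $j=2$ and $\epsilon=1$, so that $h=\Theta(\Delta^{-1/2})$. For large $\Delta$, property (iii) and Theorem 2 give $\bar\vartheta(G)\le10$. By (3) and (10), $\mathbf J\bullet\mathbf Y\le3+(h/|\tau|)\|\mathbf Y\|_{\rm off}$. ■

## A Details of the extremal problem

**Proof of Lemma 4:** Put $\mathbf a_i=(-\zeta)^i(1,i,\dots,i^{j-1})\in\mathbf R^j$ for $i\ge0$, so that $\mathbf a_0=(1,0,\dots,0)$. Since $\zeta\neq0$, a polynomial vanishes to order $j$ at $-\zeta$ exactly when $(t\frac d{dt})^ap$ vanishes there for all $a<j$. So $p=1+\sum_{i\ge1}c_it^i$ is admissible exactly when all $c_i\ge0$ and $\sum_{i\ge1}c_i\mathbf a_i=-\mathbf a_0$.

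Thus $\Lambda_j(k)-1$ is the gauge, at $-\mathbf a_0$, of the convex hull of $\{\mathbf 0,\mathbf a_1,\mathbf a_2,\dots\}$. This hull is compact because $\mathbf a_i\to\mathbf 0$. By the bipolar theorem, the gauge equals

$$\sup\{-\mathbf y^T\mathbf a_0:\ \mathbf y^T\mathbf a_i\le1\text{ for all }i\ge1\}.$$

Taking $-\mathbf y$ as the coefficient vector of $q$ gives (6).

Now let $k\ge j+1$, and consider

$$q(i)=(k-1)\sum_{a=0}^{j-1}\binom{i-1}{a}(-k)^a.$$

This is a polynomial in $i$ of degree less than $j$, and $q(0)=(k-1)\sum_{a<j}k^a=k^j-1$. It remains to check that $q$ is feasible.

For $1\le i\le j$ the sum equals $(1-k)^{i-1}$, so $(-\zeta)^iq(i)=-1$. For $i>j$ the sum is a Taylor polynomial of $(1+x)^{i-1}$, evaluated at $x=-k$. The integral form of the remainder gives

$$(-\zeta)^iq(i)=-1+j\binom{i-1}{j}\zeta^{i-1}A_{i-1-j},\qquad A_m=\int_0^k(k-x)^{j-1}(x-1)^m\,dx.$$

Clearly $A_m\ge0$ for even $m$. For odd $m$, integration by parts gives

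$$A_m=(j-1)\int_0^k(k-x)^{j-2}\,\frac{(x-1)^{m+1}-1}{m+1}\,dx.$$

By Bernoulli's inequality, the fraction is at least $((x-1)^2-1)/2$. Therefore

$$A_m\ge A_1=\frac{k^j(k-j-1)}{j(j+1)}\ge0.$$

So $q$ is feasible, and $\Lambda_j(k)\ge k^j$. ■

## B Details of the spherical construction

**Proof of Lemma 5:** We use Laplace's integral [2, Chapter 2]:

$$P_i(t)=\mathbb E\,g(t)^i,\qquad g(t)=t+\sqrt{-1}\,\omega\sqrt{1-t^2},$$

where $\omega$ is one coordinate of a uniform point of $S^{r-2}$. The density of $\omega$ is proportional to $(1-\omega^2)^{(r-4)/2}$. As $r\to\infty$, all moments of $\omega$ of positive order tend to zero. Expanding $g^i$ proves the second claim.

On $[-\rho,\rho]$, the derivatives of $g$ of order at most $j$ are bounded uniformly in $\omega$, and

$$|g|^2=1-(1-t^2)(1-\omega^2)\le\exp\big(-(1-\rho^2)(1-\omega^2)\big).$$

This proves the first claim for $i<2j$. For $i\ge2j$ and $a\le j$, the chain rule and the bound $e^{-x}=O(x^{-j-1})$ give

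$$\big|(g^i)^{(a)}\big|=O\big(i^j|g|^{i-j}\big)=O\big(i^{-1}(1-\omega^2)^{-j-1}\big).$$

The expectation of $(1-\omega^2)^{-j-1}$ is finite for $r\ge2j+5$. It is nonincreasing in $r$, because $\omega^2$ has the law of $\xi_1^2/(\xi_1^2+\dots+\xi_{r-1}^2)$ for independent standard Gaussians $\xi_i$. ■

**Proof of Lemma 6:** We follow the standard method of decoupling and then sampling rows and columns in turn (compare [15]). Rudelson's lemma [14] states that, for fixed vectors $\mathbf g_1,\dots,\mathbf g_n$ and independent random signs,

$$\mathbb E\Big\|\sum_u\pm\,\mathbf g_u\mathbf g_u^T\Big\|=O\Big(\sqrt{\log n}\ \max_u\|\mathbf g_u\|\ \Big\|\sum_u\mathbf g_u\mathbf g_u^T\Big\|^{1/2}\Big).$$

It holds in any Hilbert space, since the vectors span at most $n$ dimensions. For independent bounded random vectors, symmetrization and the Cauchy–Schwarz inequality then give

$$\mathbb E\Big\|\sum_u\mathbf g_u\mathbf g_u^T\Big\|\le2\Big\|\sum_u\mathbb E\,\mathbf g_u\mathbf g_u^T\Big\|+O(\log n)\,\mathbb E\max_u\|\mathbf g_u\|^2.\tag{13}$$

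Let $\mathbf z'_1,\dots,\mathbf z'_n$ be an independent second sample, and let $\mathbf N$ have entries $U(\mathbf z_u,\mathbf z'_v)/n$. Let $\boldsymbol\Pi$ be the coordinate projection onto a uniformly random set of vertices. Since $\mathbf M(U)$ has zero diagonal,

$$\mathbf M(U)=4\,\mathbb E_{\boldsymbol\Pi}\big[\boldsymbol\Pi\,\mathbf M(U)(\mathbf I-\boldsymbol\Pi)\big].$$

For fixed $\boldsymbol\Pi$, the matrix in brackets has the same law as $\boldsymbol\Pi\mathbf N(\mathbf I-\boldsymbol\Pi)$. Hence $\mathbb E\|\mathbf M(U)\|\le4\,\mathbb E\|\mathbf N\|$.

First apply (13) to the functions $\mathbf g_u=U(\mathbf z_u,\cdot)/\sqrt n$. Here $\sum_u\mathbb E\,\mathbf g_u\mathbf g_u^T$ is the square of the operator with kernel $U$, and $\|\mathbf g_u\|^2\le s/n$. So their Gram matrix $\boldsymbol\Gamma$ satisfies

$$\mathbb E\|\boldsymbol\Gamma\|\le2\kappa^2+O(s\log n/n).$$

Next condition on the first sample, and apply (13) to the columns $\mathbf n_v$ of $\mathbf N$. They are conditionally independent, and $\sum_v\mathbb E\,\mathbf n_v\mathbf n_v^T=\boldsymbol\Gamma$. Averaging over the first sample gives

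$$\mathbb E\|\mathbf N\|^2\le2\,\mathbb E\|\boldsymbol\Gamma\|+O(\log n)\,\mathbb E\max_v\|\mathbf n_v\|^2.$$

Finally, given $\mathbf z'_v$, the quantity $n^2\|\mathbf n_v\|^2$ is a sum of $n$ independent terms in $[0,b^2]$, each of mean at most $s$. Therefore $\mathbb E\exp(n^2\|\mathbf n_v\|^2/b^2)\le\exp(2ns/b^2)$. By Jensen's inequality,

$$\mathbb E\max_v\|\mathbf n_v\|^2\le\frac{2s}n+\frac{b^2\log n}{n^2}.$$

Combining the last three displays and taking square roots proves the lemma. ■
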